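# Learning Neural Bandits through Shifted Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural bandit algorithms explore by adding a confidence bonus to the network's prediction or by randomizing the model. We show that neither is necessary, even with a continuum of arms. It suffices to subtract one constant from every observed reward, fit regularized least squares, and pull the arm with the largest prediction. On the sphere $\mathbb S^d$, with the ReLU neural tangent kernel of any depth, this deterministic greedy rule has regret $O(T^{(2d+1)/(2d+2)}\log^2T)$ over $T$ rounds. The rate is minimax optimal up to the logarithmic factor. The rule is also optimal for Matérn kernels of non-integer smoothness below two, and for Hölder rewards that need not belong to the kernel's function space.

## 1 Introduction

A bandit learner repeatedly chooses an arm and observes only that arm's reward. It must therefore spend some of its choices on exploration. Linear models allow this to be organized around confidence ellipsoids. NeuralUCB and NeuralTS carry the approach over to wide networks through the neural tangent kernel (NTK), at the price of a covariance matrix over all network parameters (Zhou et al., 2020; Zhang et al., 2021).

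Jia et al. (2022) sought exploration that costs nothing beyond training. Their algorithm NPR adds fresh Gaussian noise to all past rewards, retrains the network, and acts greedily. It has regret $\tilde O(\tilde d\sqrt T)$, where $\tilde d$ is an effective dimension. They left infinitely many arms as an open problem.

Two obstacles arise there. First, NPR must pull every arm once before its perturbations are guaranteed to explore. Second, for the ReLU NTK on $\mathbb S^d$, the effective dimension of $T$ arms can be of order $T^{d/(d+1)}$, up to logarithms. A bound of the form $\tilde d\sqrt T$ is then vacuous.

We overcome both obstacles by replacing the Gaussian perturbation with **a constant**. For rewards of Hölder smoothness $\beta$, in the range specified in Section 3, greedy play on shifted rewards has regret

$$R_T=O\big(T^{\frac{d+\beta}{d+2\beta}}\log^2T\big),$$

and no algorithm has a smaller exponent. The learner computes no variances, keeps no visit counts, eliminates no arms, makes no forced pulls and draws no random numbers. A stored label never changes.

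The exponent is already attained by algorithms built around explicit exploration. What is new is that regression followed by maximization attains it. To our knowledge, no sublinear regret bound was previously known for this rule with a kernel or neural model.

## 2 Related Work

**Kernel and neural bandits.** Optimal rates are attained by algorithms that eliminate arms using posterior variances (Valko et al., 2013; Kassraie & Krause, 2022; Li & Scarlett, 2022). Scarlett et al. (2017) give lower bounds. Simpler rules face the difficulty that confidence intervals widen under adaptive sampling (Vakili et al., 2021). For Matérn smoothness $\nu$, the best published regret exponent we know for GP-UCB is $(\nu+2d)/(2\nu+2d)$ (Whitehouse et al., 2023), whereas the optimum is $(\nu+d)/(2\nu+d)$. Wang & Zhang (2023) prove, under a uniform confidence assumption, that polynomially growing optimism makes GP-UCB suboptimal.

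**Perturbed and shifted rewards.** Kveton et al. (2019) developed exploration through randomly perturbed histories. A constant shift is equivalent to optimistic initialization. Large initial values are known to yield near-optimal policies in tabular and factored MDPs (Even-Dar & Mansour, 2001; Szita & Lőrincz, 2009). Machado et al. (2015) and Sun et al. (2022) proposed reward shifts under function approximation and evaluated them empirically. Rashid et al. (2020) argued that generalization in a network quickly erases initial optimism. The idea of shifting rewards belongs to this literature, and our contribution is its tuning and regret analysis.

Other guarantees for greedy algorithms rely on diverse contexts (Bastani et al., 2021), subsampled arms (Jedor et al., 2021), or identifiability of the reward class (Slivkins et al., 2025).

Our proof borrows from elliptic regularity theory, in particular Caccioppoli inequalities with a nonlocal tail (Di Castro et al., 2016).

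## 3 Neural Bandit Learning with Shifted Rewards

The arms are the points of $\mathbb S^d\subset\mathbb R^{d+1}$. We write $|x-x'|$ for geodesic distance and $B(z,r)$ for open balls. Integrals use the uniform probability measure.

In round $t$ the learner pulls $x_t$ and observes $y_t=h(x_t)+\eta_t\in[0,1]$, where $\eta_t$ has conditional mean zero and $0\le h\le1$. Put $h^*=\max h$ and $\Delta=h^*-h$. The regret is $R_T=\sum_{t\le T}\Delta(x_t)$.

The model is a kernel $k$ with reproducing kernel Hilbert space $(\mathcal H,\langle\cdot,\cdot\rangle,\|\cdot\|)$.

**Assumption 3.1.** The kernel is rotation invariant. Its integral operator is the inverse of a positive elliptic pseudodifferential operator $\mathcal L$ of order $2s$, where $s=\nu+d/2$ and $\nu>0$.

Thus $\mathcal H$ is the Sobolev space $H^s$, and $\langle u,g\rangle=\int(\mathcal Lu)g$. Matérn kernels on the sphere satisfy the assumption. So does the ReLU NTK of every depth $L\ge2$, with $\nu=1/2$, when the input contains a constant coordinate (Appendix A.1).

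**Assumption 3.2.** Let $\nu\le\beta\le2$ and $\beta<s$. For every $z$ there is a vector $\zeta_z\perp z$ of length at most $B_0$ such that
$$p_z(x)=h(z)+\zeta_z\cdot x\quad\text{satisfies}\quad|h(x)-p_z(x)|\le B_0|x-z|^\beta\ \text{ for all }x.$$

This is ordinary Hölder smoothness, and it does not require $h\in\mathcal H$. For non-integer $\nu<2$, Sobolev embedding shows that every $h\in\mathcal H$ satisfies it with $\beta=\nu$ and $B_0=C\|h\|$.

> **Algorithm 1: Neural bandit with shifted rewards (NSR)**
>
> **Input:** horizon $T$, regularization $\lambda$, shift $S$. Set $\hat f_0=0$.
>
> For $t=1,\dots,T$:
>
> 1. Pull any $x_t$ with $\hat f_{t-1}(x_t)\ge\max\hat f_{t-1}-1/T$, and observe $y_t$.
> 2. Set
> $$\hat f_t=\arg\min_{f\in\mathcal H}\ \sum_{i\le t}\big(f(x_i)-(y_i-S)\big)^2+\lambda\|f\|^2.\tag{1}$$

Corollary 4.7 replaces (1) by gradient descent on a finite network. Let $\mu=\int k(x,x')\,dx'$, which does not depend on $x$. The parameters are

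$$\ell=\log T,\quad\rho=T^{-\frac1{d+2\beta}},\quad\epsilon=\ell^2\rho^\beta,\quad\kappa=T\epsilon,\quad\lambda=\rho^{2\nu-2\beta}=T\rho^{2s},\quad S=\frac{\mu\kappa}{\lambda}.\tag{2}$$

When $\beta=\nu$, we have $\lambda=1$. The learner need not know $B_0$.

The intuition is that the shift exerts a uniform upward pressure $\kappa$ on the fit, while each greedy pull presses down its highest point. The fit therefore stays nearly flat. If its level is $M$ after the shift is added back, the two forces balance when the pulls have density about $\kappa/(M-h(x))$. Poor arms receive few pulls without the learner ever estimating their gaps.

## 4 Regret Analysis

Constants $C$ depend only on $k,d,\beta,B_0$ and may change between lines. We assume that $T$ exceeds such a constant, so that $1\le S\le T$ and $1\le\lambda\le\kappa\le T$. All lemmas of this section hold on one event of probability at least $1-1/T$, defined in Appendix A.3. Their proofs are in Appendix B.

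Let $f_t=\hat f_t+S$ and $M_t=\max f_t$, and define
$$A_t(u,g)=\lambda\langle u,g\rangle+\sum_{i\le t}u(x_i)g(x_i),\qquad\|g\|_t^2=A_t(g,g),\qquad\sigma_t(x)=\sup_{\|g\|_t\le1}|g(x)|.$$
Since $\langle1,g\rangle=\mu^{-1}\int g$, the optimality condition for (1) is
$$A_t(f_t,g)=\sum_{i\le t}y_ig(x_i)+\kappa\int g\qquad(g\in\mathcal H).\tag{3}$$

The first lemma reduces regret to optimism of the maximum. Its proof compares the fit with constant functions and uses no smoothness of $h$.

**Lemma 4.1.** If $D\ge0$ and $M_t\ge h^*-D$ for all $0\le t<T$, then $R_T\le C(\kappa+TD)$.

It remains to show that $D=C\epsilon$ works. The shift does not simply act as a nonnegative bonus, because regression weights can be negative. We therefore study the fit locally.

Let $Z$ be a maximal $\rho$-separated set, and partition the sphere into *cells* $Q_z\subset B(z,\rho)$, $z\in Z$. The cells appear only in the analysis. A *scale* is a number $r=2^i\rho\le1/8$ with integer $i\ge0$, and $r_*$ is the largest scale. Put
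$$n_r=\lambda r^{-2\nu},\qquad a_r=\epsilon(r/\rho)^{2s},\qquad\text{so that}\quad n_ra_r=\kappa r^d,\quad n_\rho=T\rho^d.\tag{4}$$
Let $N_t$ be the least number, at least $\ell^2$, such that every cell contains at most $N_tn_\rho$ of the first $t$ pulls.

For a centre $z$, let $\chi_r$ be the dilate of a fixed smooth radial cutoff with values in $[0,1]$, equal to $1$ on $B(z,3r)$ and supported in $B(z,4r)$. Define
$$[g]_r=r^{d+\nu}\int\frac{|g(x)|\,dx}{\max(r,|x-z|)^{d+2s}},\qquad W_t(z)=(M_t-h^*)_++\Delta(z)+\epsilon,$$
$$\mathcal E_t(z,r)=\|\chi_r(f_t-p_z)\|_t^2+\lambda[f_t-p_z]_r^2.$$
We call $(z,r)$ *filled* at time $t$ if $\sigma_t\le\delta n_r^{-1/2}$ on $B(z,r)$. The constant $\delta\in(0,1)$ is fixed in the proof of the next lemma. Since $\sigma_t$ decreases with $t$, a filled pair stays filled.

**Lemma 4.2.** If $(z,r')$ is filled at time $t$ for every scale $r'$ larger than the scale $r$, then
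$$\mathcal E_t(z,r)\le Cn_ra_r\big(W_t(z)+N_ta_r/\ell^3\big).$$

Conversely, where this energy is small, only observations can balance the pressure of the shift.

**Lemma 4.3.** There is a constant $C_0\ge1$ such that, whenever $N_t\le2\ell^2$, every pair $(z,r)$ with $a_r\ge C_0W_t(z)$ is filled at time $t$.

These two lemmas suffice until the pulls begin to concentrate. From then on we follow the most visited cell. Let $V_j=2^j\lceil\ell^2n_\rho\rceil$, and let $\tau_j$ be the first round at which some cell contains $V_j$ pulls, with $\tau_j=\infty$ if there is none. Let $z_j$ be the centre of that cell, and put $U_j=\Delta(z_j)+\epsilon$.

For $W\ge\epsilon$, let $r(W)$ be the smallest scale with $a_r\ge C_0W$, or $r_*$ if there is none. In either case $a_{r(W)}\le CW$.

**Lemma 4.4.** For $t\le\min(\tau_0,T)$ we have $M_t\ge h^*-C\epsilon$. If $\tau_0\le T$, then $U_0\le C\epsilon$. Moreover, there is a constant $C_1$ such that from time $\tau_0$ on, $(z,r)$ is filled for every $z$ and every scale $r\ge r_z:=r\big(C_1(\Delta(z)+\epsilon)\big)$.

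Each doubling of the largest count loses only a factor $1+C/\ell$.

**Lemma 4.5.**

(i) If $\tau_j\le t\le\min(\tau_{j+1},T)$, then $(h^*-M_t)_++\epsilon\le(1+C/\ell)U_j$.

(ii) If $\tau_{j+1}\le T$, then $U_{j+1}\le(1+C/\ell)U_j$.

**Theorem 4.6.** Under Assumptions 3.1 and 3.2, for every $T\ge3$, NSR with parameters (2) satisfies
$$R_T\le C\,T^{\frac{d+\beta}{d+2\beta}}\log^2T$$
with probability at least $1-1/T$. In particular, for the ReLU NTK and $h\in\mathcal H$, the regret is $O(T^{(2d+1)/(2d+2)}\log^2T)$.

*Proof.* Bounded values of $T$ are covered by enlarging $C$. If $\tau_j\le T$, then $j\le\log_2T\le2\ell$. Lemmas 4.4 and 4.5(ii) give
$$U_j\le(1+C/\ell)^{2\ell}U_0\le C\epsilon.$$
Lemmas 4.4 and 4.5(i) now give $M_t\ge h^*-C\epsilon$ for all $t\le T$. By Lemma 4.1, $R_T\le CT\epsilon$. ∎

The tolerance in Algorithm 1 transfers the theorem to finite networks.

**Corollary 4.7.** Take the network, initialization and gradient descent procedure of Jia et al. (2022), and let Assumption 3.2 hold with $\nu=1/2$. Use inputs $(x,1,x,1)/2$ and labels $y_i/S-1$, with no added noise and no initial pulls. Pull the maximizer of the network over a $T^{-6}$-net of size $O(T^{6d})$. For fixed dimension and depth, a width and a number of gradient steps polynomial in $T$ suffice for the bound of Theorem 4.6 to hold with probability at least $1-2/T$.

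Finally, the exponent is optimal, and the parameters must depend on the horizon. Part (a) below is the standard lower bound. Part (b) agrees with the concern of Rashid et al. (2020).

**Proposition 4.8.**

(a) For every $B_0>0$, every algorithm has expected regret $\Omega(T^{(d+\beta)/(d+2\beta)})$ on some instance satisfying Assumption 3.2. If $\beta=\nu$, these instances have bounded norm in $\mathcal H$.

(b) Fix $S$ and $\lambda>0$ independently of $T$, and use exact maximization with deterministic tie-breaking. There is a smooth noiseless instance on which NSR has linear regret.

## 5 Conclusion

One constant reward shift makes greedy regression minimax optimal, up to logarithms, for ReLU neural tangent models with a continuum of arms. Exploration then adds no computation to training and maximization.

The result concerns a fixed arm set and a known horizon, and we have not tracked how its constants depend on the dimension. Like NPR, the algorithm must maximize its model over the arms. Changing contexts and smoothness above two remain open.

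## A Background for Theoretical Analysis

We use three standard facts about pseudodifferential operators (Stein, 1993, Chapter VI; Shubin, 2001).

- An operator of order $2s>0$ has off-diagonal kernel $O(|x-x'|^{-d-2s})$.
- Its commutator with a smooth multiplier maps $H^{s-1}$ to $H^{-s}$, with norm controlled by finitely many derivatives of the symbol and the multiplier.
- An injective self-adjoint elliptic operator on a closed manifold has a pseudodifferential inverse.

### A.1 The kernels

For a spherical Matérn kernel, $\mathcal L$ is by definition a positive multiple of $(c-\nabla^2)^s$ with $c>0$, which is elliptic of order $2s$.

For the NTK, the inputs $(x,1,x,1)/2$ have inner product $\cos\varphi_1=(1+x\cdot x')/2$. Set $\Theta_1=\cos\varphi_1$ and
$$\cos\varphi_{l+1}=\frac{\sin\varphi_l+(\pi-\varphi_l)\cos\varphi_l}{\pi},\qquad\Theta_{l+1}=\Big(1-\frac{\varphi_l}\pi\Big)\Theta_l+\cos\varphi_{l+1}.$$
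The NTK is a positive multiple of $\Theta_L$ plus a nonnegative multiple of $\cos\varphi_L$, depending on the scaling of the last layer. It is smooth off the diagonal.

Let $\vartheta=|x-x'|$. We have $\sin(\varphi_1/2)=\sin(\vartheta/2)/\sqrt2$ and $1-\cos\varphi_{l+1}=\varphi_l^2/2+O(\varphi_l^3)$. So near $0$ each $\varphi_l$ is a convergent power series in $\vartheta$ that starts with $\vartheta/\sqrt2$. For $L\ge2$, the recursion gives
$$k=k_0(\vartheta^2)-\vartheta\,k_1(\vartheta^2)$$
near the diagonal, with $k_0,k_1$ analytic and $k_1(0)>0$. Away from the origin, the Fourier transform of $-|x|$ on $\mathbb R^d$ is a positive multiple of $|\xi|^{-d-1}$. Hence the integral operator of $k$ is elliptic pseudodifferential of order $-(d+1)$.

Also, $k$ is a non-polynomial power series in $(1+x\cdot x')/2$ with nonnegative coefficients. All its coefficients as a series in $x\cdot x'$ are therefore positive. Since polynomials are dense, the operator is positive and injective. This verifies Assumption 3.1 with $\nu=1/2$.

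### A.2 Local estimates

Fix $z$ and a scale $r$, and write $B=B(z,10r)$. Directly from the definition,
$$[g]_r\le Cr^{-\nu}\sup|g|,\qquad\int_B|g|\le Cr^{d+\nu}[g]_r.$$
For $K\ge1$, a *$K$-cutoff* is a smooth $\psi$ with values in $[0,1]$, supported in $B$, whose $i$th derivatives are $O_i((K/r)^i)$.

**Lemma A.1.** There are constants $\alpha,\gamma\in(0,1)$ and $b>0$ such that the following hold for $u,g\in\mathcal H$ and every $K$-cutoff $\psi$.

(a) Let $Y=r^\nu\|g\|+\sup_{B(z,r)}|g|$. Then $|g(x)-g(x')|\le C(|x-x'|/r)^\alpha Y$ on $B(z,r)$. If $\psi$ is supported in $B(z,r)$, then $r^\nu\|\psi g\|\le CK^bY$.

(b) If $g$ is supported in $B$, then $\sup|g|\le Cr^\nu\|g\|$ and $\|\psi g\|\le CK^b\|g\|$.

(c) If $g$ is supported in $B$ and $u$ vanishes within distance $r/K$ of its support, then $|\langle u,g\rangle|\le CK^b[u]_r[g]_r$.

(d) If $u$ and $g$ are supported in $B$, then $|\langle\psi u,g\rangle-\langle u,\psi g\rangle|\le CK^b\|g\|\,\|u\|^{1-\gamma}[u]_r^\gamma$.

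*Proof.* Take normal coordinates at $z$ and dilate by $1/r$, writing $\tilde g$ for the resulting function. Its top-order $H^s$ seminorm on the ball of radius $11$ is at most $Cr^\nu\|g\|$. On a fixed ball, the full norm is controlled by this seminorm plus the supremum. The seminorm alone suffices for functions vanishing on a fixed outer shell. Conversely, $r^\nu\|g\|\le C\|\tilde g\|_{H^s}$ if $g$ is supported in $B$. Sobolev embedding, extension and multiplication now give (a) and (b).

In (c), points $x\in\operatorname{supp}g$ and $x'\in\operatorname{supp}u$ satisfy $|x-x'|\ge\max(r,|x'-z|)/(11K)$. Apply the off-diagonal kernel bound.

For (d), write $\langle u,g\rangle=r^{-2\nu}\int(\mathcal L_r\tilde u)\tilde g$. The symbol of $\mathcal L_r$ is $r^{2s}a(rx,\xi/r)$, where $a$ is the local symbol of $\mathcal L$ including the volume density. Split it smoothly into parts supported in $|\xi|\ge1$ and $|\xi|\le2$. The first part obeys symbol bounds of order $2s$ uniformly in $r$. The second has a uniformly bounded kernel. Thus
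$$|\langle\psi u,g\rangle-\langle u,\psi g\rangle|\le CK^br^{-2\nu}\|\tilde g\|_{H^s}\big(\|\tilde u\|_{H^{s-1}}+\|\tilde u\|_{L^1}\big).$$
Interpolate $H^{s-1}$ between $H^s$ and $H^{-d}\supset L^1$, and use $\|\tilde u\|_{L^1}\le Cr^\nu[u]_r\le Cr^\nu\|u\|$. This gives (d) with $\gamma=1/(s+d)$. ∎

The constant in the next lemma does not depend on the number or position of the pulls.

**Lemma A.2 (Caccioppoli inequality).** Let $(\psi,\Omega)$ be either $(\chi_r,B(z,5r))$ or $(\chi_{2r}-\chi_{r/2},\{r<|x-z|<9r\})$. Suppose that $u\in\mathcal H$, $\kappa'\ge0$, and $|A_t(u,g)-\kappa'\int g|\le\Phi\|g\|_t$ for all $g\in\mathcal H$ supported in $\Omega$. Then
$$\|\psi u\|_t^2\le CY,\qquad Y=\Phi^2+\kappa'r^d\sup_\Omega u_++\lambda[u]_r^2.$$

*Proof.* Choose $C2^j$-cutoffs $\psi_0=\psi,\psi_1,\dots$ supported in $\Omega$, with $\psi_{j+1}=1$ within distance $2^{-j}r/C$ of $\operatorname{supp}\psi_j$. Put $g=\psi_ju$ and $e_j=\|g\|_t$. The sums over pulls cancel in the identity
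$$e_j^2=A_t(u,\psi_jg)+\lambda\big(\langle\psi_ju,g\rangle-\langle u,\psi_jg\rangle\big).$$
Bound the first term by the hypothesis and Lemma A.1(b). In the second, write $u=\psi_{j+1}u+(1-\psi_{j+1})u$, and apply (d) and (c) respectively. We obtain
$$e_j^2\le C\kappa'r^d\sup_\Omega u_++C2^{bj}\Big(\Phi e_j+e_je_{j+1}^{1-\gamma}(\sqrt\lambda[u]_r)^\gamma+\lambda[u]_r^2\Big).$$
By Young's inequality, $e_j^2\le\vartheta e_{j+1}^2+C_\vartheta4^{bj/\gamma}Y$ for every $\vartheta>0$. Take $\vartheta=4^{-b/\gamma}/2$ and iterate. The remainder $\vartheta^je_j^2$ tends to zero, since $e_j=O(2^{bj})$ for fixed $u,r,t$. ∎

### A.3 Ridge identities and concentration

Let $G_{t,x}\in\mathcal H$ satisfy $A_t(G_{t,x},g)=g(x)$ for all $g$. Put $q_t=1+\sigma_{t-1}(x_t)^2$. Since $\sigma_t^2\le C/\lambda$, we have $1\le q_t\le C$.

Consider a ridge objective with any labels $\tilde y_t$ and any centre. Its value at $f$ exceeds its minimum $J_t$ by $\|f-u_t\|_t^2$, where $u_t$ is the minimizer. The usual rank-one updates give (see Zhdanov & Kalnishkan, 2010)
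$$J_t-J_{t-1}=\frac{(\tilde y_t-u_{t-1}(x_t))^2}{q_t},\qquad\sigma_{t-1}^2-\sigma_t^2=\frac{G_{t-1,x_t}^2}{q_t}.\tag{5}$$

Moreover, $\sum_t\log q_t=\log\det\big(I+\lambda^{-1}\sum_tk(x_t,\cdot)\otimes k(x_t,\cdot)\big)$. This is concave and rotation invariant as a function of the design measure, so the uniform design maximizes it. The $j$th eigenvalue of $k$ is $O(j^{-2s/d})$. Hence
$$\Gamma:=\sum_{t\le T}(q_t-1)\le C\sum_{j\ge1}\log\big(1+C\rho^{-2s}j^{-2s/d}\big)\le C\rho^{-d}.\tag{6}$$

A ball of radius $10r$ meets $O((r/\rho)^d)$ cells. It therefore contains at most $CN_tTr^d$ of the first $t$ pulls.

Our good event consists of two families of inequalities. First, for all $t\le T$, centres $z$, scales $r$, and $g$ supported in $B(z,9r)$,
$$\Big|\sum_{i\le t}\eta_ig(x_i)\Big|\le C(\ell N_tTr^d)^{1/2}\,r^\nu\|g\|.\tag{7}$$
When $r=r_*$ we require this for all $g\in\mathcal H$.

To prove it, enclose $B(z,9r)$ in $B(z',10r)$ with $z'\in Z$. On functions supported in the latter ball, evaluations have norm at most $Cr^\nu$ by Lemma A.1(b). Indexed by visits to that ball, the noise functionals form a Hilbert space martingale. Such a martingale, with $n$ increments of norm at most $a$, exceeds norm $x$ with probability at most $2e^{-x^2/(2na^2)}$ (Pinelis, 1994). Take a union bound over $z',r,n$, and treat $\mathcal H$ itself in the same way.

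Second, for a predictable sequence $\xi_t$, Hoeffding's lemma makes $\exp\sum_t(2\eta_t\xi_t-\xi_t^2/2)$ a supermartingale. We require
$$\sum_{t\in I}\big(2\eta_t\xi_t-\xi_t^2/2\big)\le C\ell\quad\text{for every interval }I\subset\{1,\dots,T\}.\tag{8}$$
This is imposed on the constant sequence $\sqrt{\ell/T}$, on one sequence in B.1, and on one sequence in B.5 for each $z\in Z$ and each scale. There are polynomially many requirements. For large enough $C$, (7) and (8) hold together with probability at least $1-1/T$.

## B Proofs of the Results in Section 4

### B.1 Proof of Lemma 4.1

The functional $A_t(1,\cdot)$ is integration against a positive measure of mass $\omega_t=t+\lambda/\mu$. By (3), the mean of $f_t$ under this measure is
$$\bar M_t=\Big(\kappa+\sum_{i\le t}y_i\Big)\Big/\omega_t.$$
In particular $\bar M_t\le M_t$. Let $c_t=\max(\bar M_t,h^*)$ and
$$P_t=\|f_t-c_t\|_t^2=\min_{c\ge h^*}\|f_t-c\|_t^2.$$
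Thus $P_t$ is the excess ridge objective of the best constant that is at least $h^*$, and $P_0=0$. Put $w=c_{t-1}-y_t$ and $e=f_{t-1}(x_t)-c_{t-1}$. Using $c_{t-1}$ as a competitor at time $t$, (5) gives
$$P_t\le P_{t-1}+w^2-(w+e)^2/q_t.\tag{9}$$

*Rounds with $\bar M_{t-1}\ge1$.* Here $c_{t-1}=\bar M_{t-1}$ and $0\le w\le\bar M_{t-1}$. Drop the index $t-1$ and let $g=M-f\ge0$. By (3), $A(f,g)\ge0$, so
$$P+\omega(M-\bar M)^2=A(g,g)\le M\,A(1,g)=\omega M(M-\bar M).$$
Hence $M-\bar M\ge P/(\omega\bar M)$, and $e\ge P/(\omega\bar M)-1/T$. Since $(w+e)^2/q_t\ge2w(w+e)-q_tw^2$, (9) yields
$$P_t\le\Big(1-\frac{2w}{\omega_{t-1}\bar M_{t-1}}\Big)P_{t-1}+(q_t-1)w^2+\frac{2w}T.$$
We have $\bar M_t=\bar M_{t-1}-w/\omega_t\ge\bar M_{t-1}/C$. So the factor in parentheses is at most $(\bar M_t/\bar M_{t-1})^2$, and
$$P_t/\bar M_t^2\le P_{t-1}/\bar M_{t-1}^2+C(q_t-1+1/T).$$
At the first time $t_1$ with $\bar M_{t_1}<1$, it follows that $P_{t_1}\le C(\Gamma+1)$.

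*Rounds $t>t_1$.* Now $\bar M_{t-1}\le1$ and $|w|\le1$. Write $w=\bar w-\eta_t$, where $\bar w=c_{t-1}-h(x_t)\in[0,1]$. If $c_{t-1}=\bar M_{t-1}$, then $e\ge-1/T$. Otherwise $\bar w=\Delta(x_t)$ and $e\ge-D-1/T$. In both cases (9) gives
$$P_t-P_{t-1}\le(q_t-1)+2D\Delta(x_t)+2/T+(2\eta_te-e^2)/q_t.$$
Apply (8) with $\xi_t=e/q_t$. If $t_1\le T$, we get $P_T\le C(\Gamma+\ell)+2DR_T$.

Finally,
$$R_T\le\kappa+\sum_t\eta_t+\omega_T(h^*-\bar M_T)_+.$$
The noise sum is at most $C\sqrt{T\ell}$ by (8). The last term vanishes if $t_1>T$, and it is always at most $\sqrt{\omega_TP_T}$. By (6), $\sqrt{T(\Gamma+\ell)}\le C\kappa$. Therefore $R_T\le C\kappa+C\sqrt{TDR_T}$, which proves the lemma. ∎

### B.2 Proof of Lemma 4.2

Fix $t$ and $z$, and write $v=f_t-p_z$ and $W=W_t(z)$. We first record some estimates that are also used later.

Moving a distance $r\le1$ from $z$ in the direction $\zeta_z$, and using $h\le h^*$, gives $|\zeta_z|r\le C(\Delta(z)+r^\beta)$. Consequently
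$$\max(v,f_t-h)\le C(W+r^\beta)\quad\text{on }B(z,9r).\tag{10}$$
Taking the distance to be $\ell\rho$, and using $\beta\le2$, gives
$$|p_z-h(z)|\le C(\Delta(z)+\epsilon)/\ell\quad\text{on }B(z,\rho).\tag{11}$$

By (3), $A_t(v,g)=\kappa\int g+F(g)$, where
$$F(g)=\sum_{i\le t}\eta_ig(x_i)+\sum_{i\le t}(h-p_z)(x_i)g(x_i)-\lambda\langle p_z,g\rangle.\tag{12}$$
If $g$ is supported in $B(z,9r)$, or if $r=r_*$, each of these three terms is at most
$$C(\ell N_tTr^{d+2\beta})^{1/2}\|g\|_t\tag{13}$$
in absolute value. For the first, use (7) and $r^\nu\le\sqrt\lambda\,r^\beta$. For the second, use Cauchy–Schwarz. For the third, $\mathcal Lp_z$ is bounded because $p_z$ is a combination of harmonics of degree at most one. So that term is at most $C\lambda r^{d+\nu}\|g\|$, and $\lambda r^{2d+2\nu}\le Tr^{d+2\beta}$. For the first and third terms, (13) even holds with $\sqrt\lambda\|g\|$ in place of $\|g\|_t$.

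Define $\Phi_r^2=Tr^d(\epsilon W+\epsilon r^\beta+\ell N_tr^{2\beta})$. Since $r^\beta\le a_r/\ell^2$ and $r^{2\beta}\le\epsilon a_r/\ell^4$,
$$\Phi_r^2\le n_ra_r(W+2N_ta_r/\ell^3).\tag{14}$$
It suffices to prove $\mathcal E_t(z,r)\le C\Phi_r^2$. Lemma A.2, (10) and (13) give, at every scale,
$$\|\chi_rv\|_t\le C\big(\Phi_r+\sqrt\lambda[v]_r\big).\tag{15}$$
So we need only bound $X_r=\sqrt\lambda[v]_r/\Phi_r$.

At the largest scale,
$$\|v\|_t^2=\kappa\int v+F(v)\le C\kappa(W+1)+C\Phi_{r_*}\|v\|_t.$$
Thus $\|v\|_t\le C\Phi_{r_*}$, and $X_{r_*}\le C$.

At any scale, the definition of $[\cdot]_r$ gives
$$[v]_{r/2}\le2^{-d-\nu}\Big([v]_r+Cr^{-\nu}\sup_{B(z,r)}|v|\Big).$$
If $(z,r)$ is filled, the supremum is at most $\delta n_r^{-1/2}\|\chi_rv\|_t$. Also $\Phi_r\le2^{d/2+\beta}\Phi_{r/2}$. Together with (15), these give
$$X_{r/2}\le2^{\beta-s}\big(X_r+C\delta(1+X_r)\big),$$
with $C$ independent of $\delta$. Since $\beta<s$, we can fix $\delta$ so that $2^{\beta-s}(1+2C\delta)\le1$. Then $X_{r/2}\le\max(1,X_r)$, and descending through the filled scales finishes the proof. ∎

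### B.3 Proof of Lemma 4.3

We argue by downward induction over the scales with $a_r\ge C_0W$. All larger scales are then filled. Put $\upsilon=1/C_0+1/\ell$. By Lemma 4.2 and (14), both $\mathcal E_t(z,r)$ and $\Phi_r^2$ are at most $Cn_ra_r^2\upsilon$.

Let $\delta_1$ be a small constant, chosen below. Primed constants may depend on it. Take any ball $B'\subset B(z,r)$ of radius $\delta_1r$. Choose a smooth $0\le\phi\le1$ supported in $B'$ with $\int\phi\ge c'r^d$ and $\|\phi\|\le C'r^{-\nu}$. By (3),
$$\kappa\int\phi=\lambda\langle v,\phi\rangle+\lambda\langle p_z,\phi\rangle-\sum_{i\le t}\eta_i\phi(x_i)+\sum_{i\le t}(f_t-h)(x_i)\phi(x_i).$$
Each of the first three terms is at most $C'\sqrt{n_r}\,\Phi_r$. For the first, split $v=\chi_rv+(1-\chi_r)v$ and use Lemma A.1(c). For the other two, use the remark after (13).

If $B'$ contains $n$ pulls, (10) bounds the last term by $Cna_r\upsilon$. Hence
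$$c'n_ra_r\le C'n_ra_r\sqrt\upsilon+Cna_r\upsilon.$$
Once $C_0$ and $T$ are large enough in terms of $\delta_1$, this forces $n\ge n_r/\delta_1^2$.

Now let $\|g\|_t\le1$. Every such ball $B'$ contains a pull at which $|g|\le\delta_1n_r^{-1/2}$. Every point of $B(z,r)$ is within $2\delta_1r$ of one of these pulls. Lemma A.1(a) gives
$$\sup_{B(z,r)}|g|\le\delta_1n_r^{-1/2}+C\delta_1^\alpha\Big(n_r^{-1/2}+\sup_{B(z,r)}|g|\Big).$$
Choose $\delta_1$ small enough that this implies $\sup_{B(z,r)}|g|\le\delta n_r^{-1/2}$. Then $(z,r)$ is filled. ∎

### B.4 Proof of Lemma 4.4

For $t\le\min(\tau_0,T)$ we have $N_t\le2\ell^2$. For any $z$, put $W=W_t(z)$ and $r=r(W)$. Lemmas 4.2, 4.3 and A.1(b) give
$$\|\chi_rv\|_t^2\le Cn_rW^2,\qquad\sup|\chi_rv|+r^\nu\|\chi_rv\|\le CW.\tag{16}$$
If $M_t\le h^*$, take $z$ to be an optimal arm. Then $W=\epsilon$, so $M_t\ge f_t(z)\ge h^*-C\epsilon$. This proves the first claim.

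Suppose $\tau_0\le T$, and take $t=\tau_0-1$ and $z=z_0$. Greediness, the first claim and (11) give
$$v(x_{\tau_0})\ge W-C\epsilon-CW/\ell.$$
Suppose $W/\epsilon$ exceeds a sufficiently large constant. Then $v(x_{\tau_0})\ge W/2$. Also $r/\rho$ is as large as we wish, because
$$(r/\rho)^{2s}\ge\min\big(W/\epsilon,(r_*/\rho)^{2s}\big).$$
By (16) and Lemma A.1(a), $v\ge W/4$ throughout $Q_z$. This cell already contains $V_0-1\ge n_\rho$ pulls, so
$$n_\rho W^2/16\le\|\chi_rv\|_t^2\le Cn_\rho(\rho/r)^{2\nu}W^2,$$
a contradiction.

Thus $W\le C\epsilon$. This gives both $U_0\le C\epsilon$ and $M_{\tau_0-1}\le h^*+C\epsilon$. Consequently $W_{\tau_0-1}(z)\le C_1(\Delta(z)+\epsilon)$ for every $z$. Since $a_{r_*}\to\infty$ with $T$, we have $r_z\le r_*/2$ and $a_{r_z}\ge C_0W_{\tau_0-1}(z)$. Lemma 4.3 at time $\tau_0-1$ proves the last claim. ∎

### B.5 Proof of Lemma 4.5

Let $\tau_j\le t\le\min(\tau_{j+1},T)$, so that $N_t\le N:=2^{j+2}\ell^2$. For a centre $z$, write $U=\Delta(z)+\epsilon$, $r=r_z$, $W_t=W_t(z)$ and $v_t=f_t-p_z$. Then $a_r\le CU$, $n_r\le n_\rho$ and $W_t\ge U$. Lemmas 4.2 and 4.4 give
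$$\mathcal E_t(z,r)+n_ra_r^2\le CV_jUW_t/\ell^2.\tag{17}$$

**Part (i).** We may assume $M_t<h^*$. Take $z=z_j$, so that $W_t=U_j$. The cell $Q_z$ contains at least $V_j$ pulls. By (17), $|v_t|\le CU_j/\ell$ at one of them. By (11), $M_t\ge h(z_j)-CU_j/\ell$, as required.

**Part (ii).** Take $z=z_{j+1}$ and $\psi=\chi_{r/2}$. Let $u_t$ be the ridge fit, centred at zero, to the local labels $\tilde y_i=\psi(x_i)(y_i-p_z(x_i))$. Thus $A_t(u_t,g)=\sum_{i\le t}\tilde y_ig(x_i)$.

*Step 1: the local fit makes small predictions.* Put $Y=\ell NTr^{d+2\beta}$. As in (14), $\ell\le Y\le CV_jU^2/\ell^2$.

Since $(z,2r)$ is filled, Lemma A.1(a) gives $\|\psi g\|_t\le C\|g\|_t$ for $t\ge\tau_0$. Applying (13) to the first two terms of (12), with $g=\psi u_{\tau_j}$, we obtain $\|u_{\tau_j}\|_{\tau_j}^2\le CY$.

Write $\hat y_t=u_{t-1}(x_t)$. The minimum of the ridge objective is $\sum_{i\le t}\tilde y_i^2-\|u_t\|_t^2$, so (5) gives
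$$\|u_t\|_t^2-\|u_{t-1}\|_{t-1}^2\le(q_t-1)\tilde y_t^2+(2\tilde y_t\hat y_t-\hat y_t^2)/q_t.$$
The label $\tilde y_t$ vanishes unless $x_t\in B(z,2r)$. In that case it equals $\psi(x_t)\eta_t+O(r^\beta)$, and for $t>\tau_0$ we have $q_t-1\le1/n_{2r}\le Cr^{2\beta}$. With $\xi_t=\psi(x_t)\hat y_t/q_t$, the right side is therefore at most
$$Cr^{2\beta}\mathbf 1\{x_t\in B(z,2r)\}+(2\eta_t\xi_t-\xi_t^2/2)-\hat y_t^2/(4q_t).$$
Summing and using (8), we find
$$\sum_{\tau_j\le t<\tau_{j+1}}u_t(x_{t+1})^2\le CY\le CV_jU^2/\ell^2.\tag{18}$$

*Step 2: the local fit approximates $v_t$ on $Q_z$.* Let $x\in Q_z$ and $G=G_{t,x}$, so that $v_t(x)=A_t(\chi_rv_t,G)$. Split
$$G=\psi G+(\chi_{2r}-\psi)G+(1-\chi_{2r})G.$$

The last piece contributes at most $C\lambda[v_t]_r[G]_r$, by Lemma A.1(c).

For the middle piece, note that $A_t(G,g)=g(x)=0$ when $g$ is supported in the annulus of Lemma A.2. That lemma gives $\|(\chi_{2r}-\psi)G\|_t\le C\sqrt\lambda[G]_r$. So this piece contributes at most $C\|\chi_rv_t\|_t\sqrt\lambda[G]_r$.

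For the first piece, replacing $\chi_rv_t$ by $v_t$ costs at most $C\lambda[v_t]_r[G]_r$, again by Lemma A.1(c). By (12),
$$A_t(v_t,\psi G)=u_t(x)+\int(\kappa-\lambda\mathcal Lp_z)\psi G.$$
The integral is at most $C\kappa r^{d+\nu}[G]_r=C\sqrt{n_r}\,a_r\sqrt\lambda[G]_r$ in absolute value.

Combining these bounds with (17),
$$|v_t(x)-u_t(x)|\le C\ell^{-1}\sqrt{V_jUW_t}\ \sqrt\lambda[G_{t,x}]_r.\tag{19}$$

*Step 3: the last factors in (19) are square summable.* By (5), the filled scales from Lemma 4.4, and $\sigma_t^2\le C/\lambda$,
$$\sum_{\tau_0\le t<T}G_{t,x_{t+1}}(x)^2\le C\sigma_{\tau_0}(x)^2\le C\max(r,|x-z|)^{2\nu}/\lambda\quad\text{for all }x.$$
Minkowski's integral inequality gives
$$\Big(\sum_{\tau_0\le t<T}\lambda[G_{t,x_{t+1}}]_r^2\Big)^{1/2}\le Cr^{d+\nu}\int\max(r,|x-z|)^{\nu-d-2s}\,dx\le C.\tag{20}$$

*Step 4: greediness bounds the gap.* At least $V_{j+1}-V_j=V_j$ times $t\in[\tau_j,\tau_{j+1})$ have $x_{t+1}\in Q_z$. At each of them, greediness, (11) and part (i) give
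$$v_t(x_{t+1})\ge W_t-U+X,\qquad X:=U-(1+C/\ell)U_j-CU/\ell.$$
If $X\le0$, we are done. Otherwise $0<X\le U$, so the right side is at least $XW_t/U\ge X\sqrt{W_t/U}$. Dividing (19) by $\sqrt{W_t/U}\ge1$ gives
$$X\le|u_t(x_{t+1})|+C\ell^{-1}\sqrt{V_j}\,U\sqrt\lambda[G_{t,x_{t+1}}]_r.$$
Square and sum over these times. By (18) and (20), $V_jX^2\le CV_jU^2/\ell^2$. Hence $X\le CU/\ell$. Since $U=U_{j+1}$, part (ii) follows. ∎

### B.6 Proof of Corollary 4.7

We use the linearization results of Zhou et al. (2020, Appendix B), restated and combined by Jia et al. (2022, Appendix C).

> Fix the depth, $K$ unit inputs with identical halves, $1\le\lambda\le T$ and $\xi\in(0,1)$. Let the width $m$ and the number of gradient steps exceed a polynomial in $T,K,1/\xi$. Let the step size be a small constant multiple of $(m\lambda+mLT)^{-1}$. With probability at least $1-1/T$ over the initialization $\theta_0$, the Gram matrix of the features $\nabla_\theta f(\cdot;\theta_0)/\sqrt m$ is entrywise within $\xi$ of the NTK matrix. Moreover, after training on at most $T$ of these inputs with labels in $[-1,1]$, the network is within $\xi$ of ridge regression on these features at all $K$ inputs.

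Take $\xi=T^{-5}$. Kernel ridge regression on the labels $y_i/S-1$ equals $\hat f_t/S$. Since $\lambda\ge1$, an entrywise Gram error $\xi$ changes its predictions by at most $CT^2\xi$. As $S\le T$, the network multiplied by $S$ is within $CT^{-2}$ of $\hat f_t$ on the net.

Also $\|\hat f_t\|\le S\sqrt T$ and $\|k(x,\cdot)-k(x',\cdot)\|\le C|x-x'|^{1/2}$. Restricting to the net therefore loses at most $CT^{-3/2}$. For large $T$, every pull satisfies Step 1 of Algorithm 1. Apply Theorem 4.6 conditionally on the initialization. ∎

### B.7 Proof of Proposition 4.8

(a) Take $\Omega(\rho^{-d})$ disjoint balls of radius $\rho$, and use Bernoulli rewards. Under $h\equiv1/2$, one ball receives at most $CT\rho^d=C\rho^{-2\beta}$ pulls in expectation. Add a smooth bump of height $c\rho^\beta$ in that ball. For small $c$, Assumption 3.2 holds. If $\beta=\nu$, the bump has norm $O(c)$.

The Kullback–Leibler divergence from the first law of the history to the second is $O(c^2)$. By Pinsker's inequality, for small $c$ and large $T$ the ball still receives at most $T/2$ pulls in expectation. The expected regret is at least $cT\rho^\beta/2$.

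(b) Let $h_0\ge0$ be smooth, with maximum $1/2$, and let it vanish on an open cap. Run NSR on the noiseless rewards $h_0(x_t)$. At every time, the ridge objective at $h_0$ equals $\lambda\|h_0-S\|^2$. By optimality and (5), both
$$\sum_{i\le t}(f_t-h_0)(x_i)^2\qquad\text{and}\qquad\sum_{i\le t}(f_{i-1}-h_0)(x_i)^2$$
are bounded uniformly in $t$.

If the set $\{h_0\ge1/4\}$ is pulled finitely often, the regret is already linear. Otherwise the first bound forces $M_t\ge1/8$ for all large $t$. The second then shows that the cap is pulled finitely often.

Add a smooth bump of height one inside the cap, avoiding those finitely many points. The trajectory is unchanged, and every pull now has gap at least $1/2$. ∎
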